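# The Price of Zero Safety Violations in Noiseless Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian optimization searches for the maximum of a black-box objective while limiting the number of trials that violate a black-box constraint. Zhang, Park, and Simeone obtained a safety guarantee for every constraint function by tolerating a violation rate $\alpha>0$. This paper determines how many trials that tolerance can save, for the Gaussian kernel and exact feedback. The domain is $R$ lengthscales wide, the target accuracy is $e^{-L}$, and an arbitrarily small ball is known to be safe. In dimension $d\ge3$, violations save only a constant factor. We construct $O((R\sqrt L)^d)$ trials, all inside the safe ball, that locate the global constrained optimum, and no deterministic optimizer needs fewer even if it ignores safety. In dimension one, the optimal number of trials is $\Theta(\min\{R^2,R\sqrt L/\alpha\})$. Dimension two is critical: at fixed accuracy, forbidding violations costs a factor between $c\log R$ and $\exp(C(\log R)^{1/3})$.

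## I. Introduction

### A. Context and Scope

When tuning a controller or screening compounds, an optimizer learns whether a candidate is safe only by trying it. SafeOpt [2], [3] avoids all unsafe trials, provided that the constraint has a known norm bound in a reproducing kernel Hilbert space (RKHS). Safe-BOCP, due to Zhang, Park, and Simeone [1], drops this assumption and permits a fraction $\alpha>0$ of unsafe trials. Their experiments, with a Gaussian kernel in one dimension and exact constraint feedback, show better solutions as $\alpha$ grows. Their theorems concern safety alone.

We ask how far $\alpha$ can be reduced before optimization must slow down. An optimizer that stays in the initial safe set has violation rate zero for every constraint. It appears to be at a severe disadvantage, since it must infer both functions over a large domain from one small region. We show that, with exact feedback, the disadvantage is only a constant factor if and only if $d\ge3$.

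### B. Related Work

The optimality guarantees of SafeOpt and its successors refer to a region that can be reached safely from the initial set [2]–[4]. The difficulty of supplying an RKHS norm bound is examined in [5], and the mechanism of [1] is developed further in [6]. The closest strategy to ours is that of Amani, Alizadeh, and Thrampoulidis [7]. They first sample inside the initial safe set, and their bounds for noisy feedback depend on a minimum eigenvalue associated with that set. Noiseless lower bounds without safety constraints appear in [8].

It is known that Gaussian-kernel interpolation can converge far from the sampling points [9], [10]. Yarotsky [11] and Karvonen and Suzuki [12] give rates for arbitrary nodes in one dimension. Applying such univariate arguments on a product grid gives $O(R^{2d})$ local samples, as reviewed in Sec. III. We know of no earlier local design that attains the order $R^d$, and of no earlier lower bound separating local from unrestricted sampling in the plane.

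Several ideas in the proofs come from complex analysis. Joining analytic discs by thin necks is familiar from Poletsky's work [13]. Passing between Bergman kernels and plurisubharmonic weights follows Demailly [14], and rapid growth along thin sets is an idea of Domar's [15]. The critical dimension arises from a sum over scales, as in optimal matching [16].

**Table I. Optimal number of trials, up to constants depending on $d$.**

| Dimension | Safety ignored ($\alpha=1$) | No violations ($\alpha=0$) |
|---|---|---|
| $d=1$ | $R\sqrt L$ | $R^2$ |
| $d=2$ | $R^2L$ | between $R^2(L+\log R)$ and $R^2L\,e^{C(\log R)^{1/3}}$ |
| $d\ge3$ | $(R\sqrt L)^d$ | $(R\sqrt L)^d$ |

### C. Main Contributions

- We introduce Seed-BO, which makes no unsafe trial for any constraint function. When the model is correct, it finds the global constrained optimum, even if the safe set is disconnected. Its number of trials is minimax optimal for $d\ge3$.
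- For $d=1$, we determine the optimal number of trials for every $\alpha\in[0,1]$.
- For $d=2$, we prove that the price of forbidding violations is unbounded but subpolynomial in $R$.

Sec. II states the problem, and Sec. III reviews the required background. Sec. IV presents Seed-BO and its guarantees. Sec. V proves the lower bounds, and Sec. VI discusses limitations.

## II. Problem Formulation

### A. Optimization Problem and Safety Constraint

The task is to maximize $f(x)$ subject to $q(x)\ge0$ over $\mathcal X=[-R,R]^d$. It is known that $q\ge0$ on the *seed set* $\mathcal S_0=\{x:|x|\le r_0\}$, where $r_0\in(0,1]$ is arbitrary.

A deterministic optimizer adaptively selects $x_1,\dots,x_T\in\mathcal X$, observes $f(x_t)$ and $q(x_t)$ exactly, and returns $x^*\in\mathcal X$. Following [1], we require

$$\frac1T\sum_{t=1}^T\mathbb 1(q(x_t)<0)\le\alpha \tag{1}$$

for every $f$ and every $q$ that is nonnegative on $\mathcal S_0$.

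### B. Optimality Requirement

Let $\|\cdot\|$ be the RKHS norm of $\kappa(x,x')=e^{-|x-x'|^2/2}$ on $\mathbb R^d$. Other bandwidths amount to rescaling $R$. Whenever the model is correct, meaning that also $\|f\|,\|q\|\le1$, we require

$$q(x^*)\ge0,\qquad f(x^*)\ge f(x)-\varepsilon\quad\text{for all }x\in\mathcal X\text{ with }q(x)\ge\varepsilon. \tag{2}$$

Let $T^*(\alpha)$ be the smallest $T$ for which some optimizer satisfies (1) and (2).

Throughout, $L=\log(1/\varepsilon)$ exceeds a sufficiently large constant depending on $d$, and $R\ge4\sqrt L$. The positive constants $c,C$ may change from line to line. They depend only on $d$, and in particular not on $r_0$.

## III. Noiseless Gaussian Process Regression

### A. Credible Intervals and Safe Set

The RKHS consists of the entire functions on $\mathbb C^d$ that are real on $\mathbb R^d$ and have finite norm [17], with

$$\|g\|^2=\pi^{-d}\int_{\mathbb C^d}|g(z)|^2e^{-2|\operatorname{Im}z|^2}\,dz,\qquad |g(z)|\le\|g\|\,e^{|\operatorname{Im}z|^2}. \tag{3}$$

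For a finite design $Z\subset\mathbb R^d$, the posterior standard deviation is

$$\sigma_Z(x)=\max\{|g(x)|:\|g\|\le1,\ g|_Z=0\}. \tag{4}$$

Allowing complex-valued $g$ does not change (4): rotate $g(x)$ to be real and replace $g(z)$ by $(g(z)+\overline{g(\bar z)})/2$.

The posterior mean $\mu_g$ satisfies $|g-\mu_g|\le\|g\|\sigma_Z$. Therefore, if $\sigma_Z\le\varepsilon/2$ on $\mathcal X$, requirement (2) is met by

$$x^*\in\arg\max\big\{\mu_f(x):x\in\mathcal S_0\cup\{x\in\mathcal X:\mu_q(x)\ge\varepsilon/2\}\big\}. \tag{5}$$

### B. Product Designs

The following classical estimate provides two baselines.

**Lemma 1 (Product Designs).** Suppose that $Z$ contains a product of $d$ sets of $n$ nodes, lying in a cube of half-side $\rho$. Then $\sigma_Z\le Ce^{100d\rho^2-n}$ on that cube.

*Proof.* Let $p_i$ be the monic polynomial whose roots are the nodes in coordinate $i$. If $g|_Z=0$, Hermite's interpolation formula gives

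$$g(x)=\frac1{(2\pi \mathrm i)^d}\oint g(z)\Big[1-\prod_i\Big(1-\frac{p_i(x_i)}{p_i(z_i)}\Big)\Big]\prod_i\frac{dz_i}{z_i-x_i}.$$

Integrate over circles of radius $10\rho$ about the center of the cube. There $|p_i(x_i)/p_i(z_i)|\le(2/9)^n\le e^{-n}$, and (3) bounds $g$. ∎

Taking $\rho=R$ with all nodes in $\mathcal S_0$ gives the first bound below:

$$T^*(0)\le CR^{2d},\qquad T^*(\alpha)\le C(R\sqrt L)^d/\alpha. \tag{6}$$

For the second, partition $\mathcal X$ into $\lceil R/\sqrt L\rceil^d$ cubes and take $n=\lceil CL\rceil$ in each. Then repeat the trial $x=0$ until the design makes up at most a fraction $\alpha$ of all trials.

## IV. Global Optimization from the Seed Set

Seed-BO samples a short arc of a rational curve. The arc lies in $\mathcal S_0$, while the rest of the curve passes near every point of a fine grid. We build the curve so that vanishing at the samples forces a function to be small at all the grid points.

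### A. Probes

Let $\mathcal G$ be the class of entire functions $G$ on $\mathbb C^d$ with

$$\log|G(z)|\le|\operatorname{Im}z|+|\operatorname{Im}z|^2.$$

A *drift* is a map $E$ into $\mathbb C^d$ that is holomorphic near the disc $|w|\le e$, is real for real $w$, and has $|E'|\le1$ on that disc.

A *probe* $(\gamma,A,N,U)$ consists of a rational map $\gamma$ from $\mathbb C$ to $\mathbb C^d$ with real coefficients, a finite set $A\subset(-1,1)$ containing no pole, and real numbers $N\ge1$ and $1\le U\le30N\log(2N)$. It must have two properties.

**(P1)** $|\gamma(w)|\le1/|w|$ for $|w|\ge1$.

**(P2)** For every $G\in\mathcal G$ and every drift $E$, the function $u=\log|G(\gamma+E)|$ satisfies

$$\max\Big\{1+\max_Au,\ \ U+\max_{|w|=1}u\Big\}\le\max\Big\{0,\ \ U+N+\max_{|w|=e}u\Big\}.$$

We call $N$ the *order* and $\gamma(A)$ the set of *targets*. By the maximum principle, $(0,\{0\},1,1)$ is a probe. The order measures the number of samples needed.

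**Lemma 2 (Sampling a Probe).** For every probe and every $r>0$, there are at most $\lceil N\rceil+1$ real points within distance $r$ of the origin such that any $G\in\mathcal G$ vanishing at them has $|G|\le1/e$ on the targets.

*Proof.* Choose $\lceil N\rceil+1$ distinct numbers $t_i\in(0,\min\{r,1\})$. Take them so small that the Blaschke product with these zeros has modulus at most $e^{-N-1/2}$ on $|t|=1/e$. By (P1), the points $\gamma(1/t_i)$ have norm at most $r$, and $G(\gamma(1/t))$ is holomorphic near $|t|\le1$.

If $G$ vanishes at these points, division by the Blaschke product gives, for $E=0$,

$$\max_{|w|=e}u\le\max_{|w|=1}u-N-\tfrac12.$$

Put $M=U+\max_{|w|=1}u$. Then (P2) gives $M\le\max\{0,M-\frac12\}$, so $M\le0$. The right side of (P2) is therefore zero, and $u\le-1$ on $A$. ∎

### B. Branching

The map $w\mapsto v/w$ traces a line. The next lemma inserts $D$ copies of a given probe along this line. The leading term of the new order is $DN$ with coefficient one, which allows the operation to be repeated many times at bounded total loss.

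**Lemma 3 (Branching).** Let $(\gamma,A,N,U)$ be a probe, $D\ge2$ an integer, $v\in\mathbb R^d$, and $\ell\ge4$. There is a probe whose order $N^+$ satisfies

$$DN\le N^+\le D(N+2)+\frac C\ell\Big[N(D+\log N)+e^{2\ell}(1+|v|)^2\Big] \tag{7}$$

and which has a target within $1/(200N^+)$ of each point $\gamma(a)+(1+j/D)v$, for $a\in A$ and $0\le j<D$.

*Proof.* **Construction.** Let $B$ denote the bracket in (7), and let $C_1\ge1$ be an absolute constant fixed below. Set

$$m=N+1,\quad n=C_1B/\ell,\quad N^+=mD+n+1,\quad Q=200N^+,\quad\eta=Q^{-3}.$$

Then (7) holds and $|v|\le n$. The points $a_j=(1+j/D)^{-1}\in(\frac12,1]$ satisfy $|a_i-a_j|\ge|i-j|/(4D)$. Since $2\sum_{k=1}^D\log(4D/k)\le5D$, we have

$$b_j:=m\sum_{i\ne j}\log|a_j-a_i|+n\log a_j\ge-5mD-n.$$

Put $b=U+5mD+n+m\log(1/\eta)$, and define $\eta_j>0$ by

$$b_j+m\log\eta_j+b=U-\tfrac12.$$

It follows that $\eta_j\le\eta$. Define a curve and a potential by

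$$\Gamma(w)=\frac vw+\sum_j\gamma\Big(\frac{w-a_j}{\eta_j}\Big),\qquad\Phi(w)=m\sum_j\log|w-a_j|+n\log|w|+b.$$

The new probe is

$$\gamma^+(w)=\Gamma(Qw),\qquad A^+=\{(a_j+\eta_ja)/Q\},\qquad U^+=b+(mD+n)\log Q-\tfrac14.$$

For $|w|\ge Q$ we have $|\Gamma(w)|\le(|v|+2D\eta)/|w|\le Q/|w|$, which gives (P1). Since $N^+\ge\max\{2N,5\}$,

$$1\le U^+\le U+5N^++3N^+\log(200N^+)\le30N^+\log(2N^+).$$

**Near each copy.** Write $w=a_j+\eta_js$ with $|s|\le4$. Then $|w|\ge\frac14$ and $|w-a_i|\ge1/(8D)$ for $i\ne j$. By (P1),

$$\Gamma(w)=\gamma(s)+v/a_j+H_j(s),\qquad|H_j(s)|\le(32|v|+8D^2)\eta\le1/Q, \tag{8}$$

where $H_j$ is holomorphic and real for real $s$. This proves the claim about targets. Cauchy's estimate also gives $|H_j'|\le1/Q$ on $|s|\le e$.

On that disc, $\Phi$ differs from $m\log|s|+U-\frac12$ by at most $(8mD^2+4n)e\eta\le\frac14$. Hence

$$\Phi\le U-\tfrac14\ \text{ on }|s|=1,\qquad\Phi\ge U+N\ \text{ on }|s|=e. \tag{9}$$

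To verify (P2), fix $G\in\mathcal G$ and a drift $E$, and let $u(w)=\log|G(\Gamma(w)+E(w/Q))|$. The function $u+\Phi$ is subharmonic, or identically $-\infty$, near the compact set

$$\Omega=\{e^{-\ell}\le|w|\le eQ\}\setminus\bigcup_j\{|w-a_j|<\eta_j\}.$$

Put $M=\max\{0,\max_\Omega(u+\Phi)\}$. By (8), the map $s\mapsto E((a_j+\eta_js)/Q)+v/a_j+H_j(s)$ is a drift. Property (P2) of the old probe and (9) therefore give, for each $j$,

$$1+\max_{s\in A}u\le M,\qquad\max_{|s|=1}(u+\Phi)\le M-\tfrac14. \tag{10}$$

**The inner circle.** On $|w|=e^{-\ell}$, the imaginary part of $\Gamma(w)+E(w/Q)$ has norm at most $e^\ell|v|+4D\eta+1/Q\le e^\ell(1+|v|)$. Also $\Phi\le mD-n\ell+b$ there. Thus

$$u+\Phi\le2e^{2\ell}(1+|v|)^2+6mD+U+3m\log Q-n(\ell-1).$$

Since $D\ge2$, concavity of the logarithm gives $3m\log Q\le3m\log(200(mD+1))+3n/2$. Using $U\le30N\log(2N)$ and $\ell-\frac52\ge\ell/3$, we obtain

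$$u+\Phi\le C_2B-n\ell/3,$$

where $C_2\ge1$ is absolute and independent of $C_1$. Choose $C_1=3C_2$. Then $u+\Phi\le0$ on this circle.

**The outer circles.** If $M>0$, the maximum of $u+\Phi$ on $\partial\Omega$ equals $M$. By the last step and (10), it is attained on $|w|=eQ$. In all cases,

$$M\le\max\Big\{0,\max_{|w|=eQ}(u+\Phi)\Big\}. \tag{11}$$

For $|w|\ge Q$, the potential $\Phi$ differs from $(mD+n)\log|w|+b$ by at most $2mD/Q\le\frac14$. So $\Phi\ge U^+$ on $|w|=Q$, and $\Phi\le U^++N^+$ on $|w|=eQ$.

The first of these inequalities and (10) bound the left side of the new (P2) by $M$. The second and (11) bound $M$ by its right side. ∎

### C. Covering the Domain

**Lemma 4 (Covering Probe).** For $S\ge2$, there is a probe with a target within $1/20$ of every point of $[-S,S]^d$, and with order

$$N\le CS^d\quad(d\ge3),\qquad N\le S^2e^{C(\log S)^{1/3}}\quad(d=2).$$

*Proof.* Let $h=1/(40\sqrt d)$ and $s_*=\lceil2S/h\rceil+1$. We maintain a probe whose targets approximate a grid of mesh $h$ with $s$ points per side. Start from the trivial probe and $s=1$.

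A *stage* applies Lemma 3 successively with $v=Dsh\,\mathbf e_1,\dots,Dsh\,\mathbf e_d$, using the same $D$ and $\ell$. It replaces $s$ by $Ds$ and translates the grid. Repeat until $s\ge s_*$. The accumulated translation is then at most $Cs$. One final application, with $|v|\le Cs$, places a copy of the grid over $[-S,S]^d$.

The order at least doubles at each application, so the target errors sum to at most $1/200$. The covering radius is therefore at most $1/80+1/200<1/20$.

Let $P$ be the product of the values of $D$ over all applications so far, and put $\nu=N/P\ge1$. In a stage starting from side $s$, and in the final application, we have $s^d\le P\le(Ds)^d$ and $|v|\le CDs$. Dividing (7) by $DP$ gives

$$\nu^+\le\nu+\frac2P+\frac C\ell\Big[\nu\Big(1+\frac{\log\nu+\log P}D\Big)+e^{2\ell}Ds^{2-d}\Big]. \tag{12}$$

*Case $d\ge3$.* Take $\ell=4+\frac14\log s$. Use $D=\min\{\lfloor e^\ell\rfloor,\lceil s_*/s\rceil\}$ in the stages and $D=2$ in the final application. Then $\log P\le C\ell$, $1/P\le C/\ell$, and $e^{2\ell}Ds^{2-d}\le C$. For $\xi=1+\log\nu$, inequality (12) implies

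$$\xi^+\le\xi\,(1+C/\ell+C/D).$$

Every stage except possibly the last has $D=\lfloor e^\ell\rfloor$ and multiplies $\ell$ by at least $6/5$. The sum of $1/\ell+1/D$ over all applications is thus bounded, and $\nu\le C$. The final value of $P$ is at most $2(2s_*)^d$.

*Case $d=2$.* Use $\ell=4+(\log s_*)^{1/3}$ and $D=\lfloor e^\ell\rfloor$ throughout. There are at most $C\ell^2$ applications, and $\log P\le C\ell^3\le CD$. For $\xi=\max\{\log\nu,3\ell\}$, inequality (12) implies

$$\xi^+\le\xi\Big(1+\frac C{D\ell}\Big)+\frac C\ell.$$

At the end, $\xi\le e^{C\ell/D}(3\ell+C\ell)\le C\ell$. The final value of $P$ is at most $D^3s_*^2$. ∎

### D. Seed-BO and Its Guarantees

> **Algorithm 1: Seed-BO** ($d\ge2$)
>
> **Input:** $R$, $\varepsilon$, $r_0$.
> 1. Set $\lambda=L+1$ and $S=3\sqrt\lambda\,(R+\sqrt\lambda)$. Build the probe of Lemma 4.
> 2. Take the points of Lemma 2 with $r=r_0$, and divide them by $3\sqrt\lambda$ to obtain $Z$.
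> 3. Evaluate $f$ and $q$ on $Z$.
>
> **Output:** the decision (5).

**Theorem 1 (Safety and Optimality of Seed-BO).** Seed-BO satisfies (1) with $\alpha=0$ and satisfies (2). Its number of trials gives

$$T^*(0)\le C(R\sqrt L)^d\quad(d\ge3),\qquad T^*(0)\le R^2L\,e^{C(\log R)^{1/3}}\quad(d=2).$$

*Proof.* Safety holds because $Z\subset\mathcal S_0$. The counts follow from Lemma 4, since $S\le CR\sqrt L\le CR^2$. It remains to show that $\sigma_Z\le e^{-\lambda}$ on $\mathcal X$, since $e^{-\lambda}\le\varepsilon/2$.

Suppose instead that $\|g\|\le1$, $g|_Z=0$, and $|g(x')|>e^{-\lambda}$ for some $x'\in\mathcal X$. Define

$$H(z)=g(z)\exp\Big(-\sum_i(z_i-x_i')^2\Big).$$

By (3), $|H(x+\mathrm iy)|\le e^{2|y|^2-|x-x'|^2}$. Hence $|H|$ attains its maximum $M>e^{-\lambda}$ over $\mathbb R^d$ at a point $x''$ with $|x''-x'|\le\sqrt\lambda$.

For $|y|\le\sqrt\lambda$, the three-lines theorem in the direction of $y$ gives

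$$|H(x+\mathrm iy)|\le M(e^{2\lambda}/M)^{|y|/\sqrt\lambda}\le Me^{3\sqrt\lambda|y|}.$$

For $|y|\ge\sqrt\lambda$, we have directly $|H(x+\mathrm iy)|\le Me^{3|y|^2}$. Thus $G(z)=H(z/(3\sqrt\lambda))/M$ belongs to $\mathcal G$ and vanishes at the points of Lemma 2. Consequently $|G|\le1/e$ on the targets.

By Cauchy's estimate, $G$ is $e^2$-Lipschitz on $\mathbb R^d$. So $|G|\le1/e+e^2/20<1$ on $[-S,S]^d$. This cube contains $3\sqrt\lambda\,x''$, where $|G|=1$, a contradiction. ∎

A single safe point can replace the ball at the cost of one violation. Functions of norm at most one are 1-Lipschitz, so under the model $q(0)\ge\varepsilon$ makes the ball of radius $\varepsilon$ safe. Run Seed-BO with $r_0=\varepsilon$, and remain at the origin after any violation. This makes at most one violation for every $q$ with $q(0)\ge\varepsilon$. When the model is correct, it makes none and satisfies (2).

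## V. Lower Bounds

The proofs in this section use (1) only for functions of norm at most one. They therefore also apply to optimizers that, like SafeOpt, rely on the model for safety.

### A. Reduction to Posterior Variance

Let $Y=[R/2,R]^d$.

**Lemma 5 (Reduction).** Suppose an optimizer satisfies (1) and (2) with $T$ trials. Then there is a set $Z\subset\mathcal X$ with $|Z|\le T+1$, having at most $\alpha T+1$ points outside $\{|x|\le\sqrt2\}$, such that $\sigma_Z\le C\varepsilon$ on $Y$.

*Proof.* Let $q_0(x)=a(2-|x|^2)e^{-|x|^2/2}$, with $a\in(0,\frac14]$ chosen so that $\|q_0\|=\frac12$. Then $q_0\ge a/2$ on $\mathcal S_0$. Since $R\ge4\sqrt L$, we also have $|q_0|\le\varepsilon$ on $Y$. Run the optimizer on $(f,q)=(0,q_0)$, and let $Z$ consist of its trials and its decision. The counting claims follow from (1).

Suppose $\sigma_Z(y)>4\varepsilon/a$ for some $y\in Y$, and let $g$ attain (4) with $g(y)>0$. The functions $f=ag/2$ and $q=q_0+ag/2$ have norm at most one, and $q\ge0$ on $\mathcal S_0$. They produce the same observations and the same decision. But $f(x^*)=0$, while $f(y)>2\varepsilon$ and $q(y)>\varepsilon$. This contradicts (2). ∎

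### B. Arbitrary Dimension

**Theorem 2 (Violations Do Not Help for $d\ge3$).** In every dimension, $T^*(1)=\Theta((R\sqrt L)^d)$. If $d\ge3$, then $T^*(\alpha)=\Theta((R\sqrt L)^d)$ uniformly over $\alpha\in[0,1]$.

*Proof.* The function $T^*$ is nonincreasing. By (6) and Theorem 1, only the lower bound on $T^*(1)$ is needed, and a standard Gram matrix argument gives it.

Take a grid in $Y$ of mesh $h=\pi\sqrt{d/L}$, with $n\ge c(R\sqrt L)^d$ points. For $|\theta|\le\pi$ and large $L$, Poisson summation gives

$$\sum_{k\in\mathbb Z}e^{-h^2k^2/2}e^{\mathrm ik\theta}=\frac{\sqrt{2\pi}}h\sum_{k\in\mathbb Z}e^{-(\theta+2\pi k)^2/(2h^2)}\ge e^{-L/(2d)}.$$

The Gram matrix of the grid is a tensor product of Toeplitz matrices with this symbol. Its eigenvalues are therefore at least $e^{-L/2}$.

Conditioning on $Z$ subtracts a matrix of rank at most $|Z|$ and leaves a positive semidefinite matrix. If $|Z|\le n/2$, the remaining trace is at least $ne^{-L/2}/2$. Some grid point then has $\sigma_Z^2\ge e^{-L/2}/2$, contradicting Lemma 5. ∎

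### C. Dimension One

**Theorem 3 (Optimal Trade-Off on the Line).** For $d=1$ and all $\alpha\in[0,1]$,

$$T^*(\alpha)=\Theta\big(\min\{R^2,\ R\sqrt L/\alpha\}\big).$$

*Proof.* The upper bound is (6). For the lower bound, put $c_0=10^{-3}$ and suppose that $T\le c_0R^2$ and $\alpha T\le c_0R\sqrt L$. Split the set of Lemma 5 into $Z_1=Z\cap[-\sqrt2,\sqrt2]$ and its complement $Z_2$. Then $|Z_1|\le2c_0R^2$ and $|Z_2|\le2c_0R\sqrt L$.

Let $\tau=\sqrt L/10$. Consider the points $y$ for which some interval $[y-r,y+r]$, $r>0$, contains more than $\tau r$ points of $Z_2$. By the Vitali covering lemma, they form a set of measure at most $10|Z_2|/\tau<R/2$. Choose $y\in Y$ outside this set, so that $y\notin Z$, and define

$$g(z)=e^{-(z-y)^2/2}\prod_{p\in Z}\Big(1-\frac{(z-y)^2}{(p-y)^2}\Big).$$

Write $s=|z-y|$. The points of $Z_1$ are at distance at least $R/4$ from $y$. The $k$-th nearest point of $Z_2$ is at distance at least $k/\tau$. The logarithm of the modulus of the product is therefore at most

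$$32c_0s^2+\tau\int_0^\infty\log(1+s^2/r^2)\,dr=32c_0s^2+\pi\tau s\le\frac{s^2}4+2\pi^2\tau^2.$$

By (3), $\|g\|^2\le2e^{4\pi^2\tau^2}\le2e^{L/2}$. Since $g|_Z=0$ and $g(y)=1$, we get $\sigma_Z^2(y)\ge e^{-L/2}/2$. This contradicts Lemma 5. ∎

### D. Dimension Two

We use the Ohsawa–Takegoshi extension theorem [18], applied once in each coordinate, in the following form. If $V$ is plurisubharmonic (psh) on $\mathbb C^2$ and $V(x)>-\infty$, there is an entire function $F$ with $F(x)=1$ and

$$\int_{\mathbb C^2}|F|^2e^{-V}\prod_{i=1}^2(1+|z_i-x_i|^2)^{-2}\,dz\le Ce^{-V(x)}, \tag{13}$$

where $C$ is absolute.

The proof below associates with the design a subset of $\mathbb C^2$ that is covered by $O(T)$ unit balls. It then shows that, on average over logarithmically many distances from the real plane, each distance requires order $R^2$ of these balls.

**Theorem 4 (Logarithmic Price in the Plane).** For $d=2$ and $\alpha\le1/R$,

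$$T^*(\alpha)\ge cR^2(L+\log R).$$

*Proof.* By Theorem 2, it suffices to prove $T\ge cR^2\log R$. We may assume $T\le R^2\log R$. Take $Z$ from Lemma 5.

Write $\mathbb D(x,r)=\{z\in\mathbb C^2:|z-x|_\infty\le r\}$. Call $x\in Y$ *isolated* if $\mathbb D(x,4R^{1/4})$ misses $Z$. At most $R\log R+1$ points of $Z$ lie outside $\{|x|\le\sqrt2\}$. Hence the isolated points have area at least $R^2/5$.

Let $\mathcal V$ be the class of psh functions $V\le|z|^2/2$ on $\mathbb C^2$ such that $V\le4\log|z-p|+O(1)$ near each $p\in Z$. This class is closed under maxima of pairs. Define

$$m_x(r)=\inf_{V\in\mathcal V}\ \sup_{z\in\mathbb D(x,r)}\big(|z|^2/2-V(z)\big),$$

which is nondecreasing in $r$.

**Step 1: for isolated $x$ and $0<r\le3R^{1/4}$,**

$$4\le m_x(r)\le R^7. \tag{14}$$

For the upper bound, take $V=4\sum_{p\in Z}\log|z-p|-8|Z|^2-8R|Z|$. It belongs to $\mathcal V$ because $\log|z-p|\le|z|+2R$. On $\mathbb D(x,r)$ every logarithm is nonnegative, and $|Z|\le R^3$ gives the bound.

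For the lower bound, take $V\in\mathcal V$ with $V(x)>-\infty$, and take $F$ from (13). Since $|z-p|^{-4}$ is not locally integrable in $\mathbb C^2$, the function $F$ vanishes on $Z$. With the bilinear dot product, put

$$g(z)=F(z)\exp\big(-z\cdot z/2+z\cdot x/2-|x|^2/4\big).$$

Then $g(x)=e^{-|x|^2/4}$. By (3), (13), and $V\le|z|^2/2$,

$$\|g\|^2=\pi^{-2}\int|F|^2e^{-|z|^2/2-|z-x|^2/2}\,dz\le Ce^{-V(x)}.$$

Thus $\sigma_Z^2(x)\ge ce^{V(x)-|x|^2/2}$. Lemma 5 now gives $|x|^2/2-V(x)\ge2L-C\ge4$.

**Step 2: a set covered by $O(T)$ balls.** Consider the Fock space of entire functions with squared norm $(4\pi)^{-2}\int|F|^2e^{-|z|^2/4}$. Its normalized reproducing kernels $k_z$ satisfy $|\langle k_z,k_w\rangle|=e^{-|z-w|^2/8}$. Let $\Pi$ be the orthogonal projection onto the span of $\{k_p:p\in Z\}$, and let $\omega(z)$ be the squared norm of $\Pi k_z$.

Expansion in an orthonormal basis gives $\int\omega=(4\pi)^2|Z|$. The kernel formula shows that $k_z$ is within $|z-w|/2$ of a unimodular multiple of $k_w$. Hence $\sqrt\omega$ is $\frac12$-Lipschitz.

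Let $W=\{\omega\ge\frac12\}$, and let $W_0$ be a maximal 1-separated subset of $W$. The open unit balls about $W_0$ cover $W$. The open balls of radius $\frac12$ are disjoint, and $\omega\ge\frac15$ on them. Therefore

$$|W_0|\le C|Z|. \tag{15}$$

The function $e^{|z|^2/4}(1-\omega(z))$ equals $\sum_k|F_k(z)|^2$, where $(F_k)$ is an orthonormal basis of the functions vanishing on $Z$. It is smooth, nonnegative, and zero on $Z$, so it is $O(|z-p|^2)$ near each $p\in Z$. Its logarithm is psh. It follows that

$$V_0=|z|^2/2+2\log(1-\omega)$$

belongs to $\mathcal V$, and $V_0\ge|z|^2/2-2$ outside $W$.

**Step 3: few balls force rapid growth.** Let $\delta>0$ be a small absolute constant. For isolated $x$ and $R^{1/8}\le r\le R^{1/4}$, set

$$n(x,r)=\#\{w\in W_0\cap\mathbb D(x,4r):|\operatorname{Im}w|_\infty\ge\delta r\}.$$

We claim that

$$n(x,r)<\delta r^2\quad\Longrightarrow\quad m_x(3r)\ge3^{120}\,m_x(r). \tag{16}$$

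Use the coordinates $\zeta_i=(z_i-x_i)/r$. The $i$-th projection of $W\cap\mathbb D(x,3r)$ is covered by the strip $|\operatorname{Im}\zeta|<\delta+1/r\le2\delta$ and by fewer than $\delta r^2$ open discs of radius $1/r$. It therefore lies in an open set $O_i\subset\{|\zeta|<4\}$ of area at most $36\delta$.

Fix a smooth function $\vartheta:\mathbb C\to[0,1]$ that equals $0$ for $|\zeta|\le1$ and $1$ for $|\zeta|\ge2$. Let $C_3$ bound its Laplacian. For $|\zeta|<4$, define

$$\chi_i(\zeta)=\vartheta(\zeta)+\frac{C_3}{2\pi}\int_{O_i}\log\frac8{|\zeta-\zeta'|}\,d\zeta'.$$

This function is continuous, nonnegative, and superharmonic on $O_i$. It is at least $1$ for $|\zeta|\ge2$. By Cauchy–Schwarz, it is at most $C\sqrt\delta$ for $|\zeta|\le1$.

Put $M=2m_x(3r)$, and choose $V\in\mathcal V$ with $V\ge|z|^2/2-M$ on $\mathbb D(x,3r)$. Taking a maximum, we may assume $V\ge V_0$. Let

$$V_1=|z|^2/2-2-M\big(\chi_1(\zeta_1)+\chi_2(\zeta_2)\big).$$

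Define $\widetilde V=\max\{V,V_1\}$ on $\mathbb D(x,3r)$, and $\widetilde V=V$ elsewhere.

We have $V_1\le V$ at points of $\mathbb D(x,3r)$ outside $\mathbb D(x,2r)$, and also at those outside $W$. So $\widetilde V=V$ off the closed set $W\cap\mathbb D(x,2r)$. Near each point of that set, $V_1$ is psh. Hence $\widetilde V$ is psh everywhere. It is at most $|z|^2/2$ and agrees with $V$ near $Z$, so $\widetilde V\in\mathcal V$.

Evaluating on $\mathbb D(x,r)$ gives

$$m_x(r)\le2+C\sqrt\delta\,m_x(3r).$$

Since $m_x(r)\ge4$, a sufficiently small $\delta$ gives (16).

**Step 4: summing over scales.** Let $r$ range over the powers of $3$ in $[R^{1/8},R^{1/4}]$. There are at least $\frac18\log_3R-1$ of them. By (14) and (16), at most $\frac7{120}\log_3R$ have $n(x,r)<\delta r^2$. For every isolated $x$, therefore,

$$\sum_rr^{-2}n(x,r)\ge c\log R.$$

Integrate over the isolated points. A fixed $w\in W_0$ is counted only when $\delta r\le|\operatorname{Im}w|_\infty\le4r$, which allows a bounded number of scales. At each such scale, it is counted for a set of $x$ of area at most $64r^2$. Thus $|W_0|\ge cR^2\log R$, and (15) completes the proof. ∎

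## VI. Conclusions

With the Gaussian kernel, exact feedback, and $d\ge3$, the violation rate of [1] can be reduced to zero while retaining assumption-free safety and attaining the unconstrained minimax number of trials. In dimensions one and two this is impossible. There, at fixed accuracy, any fixed positive violation rate saves a factor that grows without bound with the domain.

These results count exact evaluations, and Seed-BO is not numerically stable. Some instability is unavoidable. Adding $\kappa(\cdot,y)$ with $|y|=R$ changes a function on $\mathcal S_0$ by at most $e^{-(R-1)^2/2}$, so any method confined to the seed set needs exponentially accurate values. We make no claim for noisy feedback. As in [1], the assumption-free guarantee covers the trials, while the feasibility of the final decision relies on the model. The exact order in dimension two and lower bounds for randomized optimizers remain open.
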